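# Remote Estimation Games with Open-Loop Leaders: Hiding by Revealing and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the remote estimation game of Dokme, Velicheti, Bastopcu and Başar, two players track each other's random walks, and a sample taken by either player reveals both states. The leader's samples are therefore free information for the follower. We ask how far such gifts can move the error of a follower who values fresh information, and in particular how much *worse* they can make it. The leader may commit to any random schedule that ignores the states and the follower's actions. The follower best responds over all causal policies that ignore the states. We find the largest error that the leader can induce and an explicit schedule that induces it. As the follower's sampling cost grows, the ratio of this error to the error under a silent leader tends to $1.524\ldots$. We then allow the leader to sample only a fraction $\varepsilon$ as often as the follower would alone. When $\varepsilon\to0$ and the follower's sampling period is long compared with $\varepsilon^{-1/2}$, the largest relative change of the error, in either direction, is $(\kappa+o(1))\sqrt\varepsilon$ with an explicit constant $\kappa\approx0.516$. These results determine the leader's Stackelberg value in two limiting regimes.

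## 1. Introduction

A monitor that pays for each observation of a remote process will change its habits when some observations arrive for free. The party being monitored may be able to exploit this. A defender who would rather not be tracked can expose its own state from time to time, so that the attacker never finds it worthwhile to look. If the exposures follow a schedule that does not react to the attacker, they carry no threat and can only lower the attacker's optimal cost. They may nevertheless leave the attacker less well informed.

Freshness is commonly measured by the age of information (Kaul et al., 2012; Yates et al., 2021). For a Wiener process or a random walk sampled at state-independent times, the mean square error is proportional to the mean age. Optimal sampling of such processes by a single decision maker is studied in Sun et al. (2020) and Yun et al. (2018).

The closest work to ours is Dokme et al. (2024), whose game we use. They compute the Stackelberg equilibrium (SE) when each player samples with a constant probability in every slot. In one of their equilibria, a leader who puts concealment first samples anyway, and the follower then stops sampling. Within their policy class, this adds less than one slot to the mean age (see Section 5). We keep their assumptions that sampling ignores the states and that the leader does not react to the follower. We drop the assumption of memorylessness for both players, and obtain three results for a follower who values fresh information.

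1. One explicit renewal schedule maximizes the whole long-run age distribution in the stochastic order. In the limit of costly follower samples, it raises the follower's error by the factor $1.524\ldots$ (Theorem 5).
2. A leader with a small relative budget $\varepsilon$ can raise or lower the error by the fraction $(\kappa+o(1))\sqrt\varepsilon$ and no more, provided that the follower's period is long compared with $\varepsilon^{-1/2}$. A rare periodic lottery achieves this by making the follower adopt the lottery's period (Theorem 10).
3. When follower samples are costly, free riding is not optimal for the leader unless it is almost indifferent to the age (Corollary 11). With constant probabilities, free riding is the SE over a wide range of parameters.

That disclosure can crowd out private information acquisition is known from static models (Diamond, 1985; Matysková and Montes, 2023). Altman et al. (2010) derive threshold policies for a user who combines paid updates with i.i.d. opportunities for free ones, and they steer the user through monetary bonuses. Gundogan and Bastopcu (2026) let a sender choose Poisson update rates to persuade a receiver who cannot buy samples. None of these works optimizes over the law of the free sampling times against a receiver who can buy his own.

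Some of our tools are borrowed. Choosing a hazard rate to make an incentive constraint bind is familiar from inspection models (Varas et al., 2020). The mechanism behind the second result is analogous to the locking of an atomic chain to a periodic substrate (Frank and van der Merwe, 1949), and Lemma 9 uses the estimate of Modica and Mortola (1977). In our problem the substrate is chosen by a player, and the converse must hold for schedules that are neither periodic nor stationary.

Section 2 describes the game, and Section 3 rewrites the costs. Section 4 contains the main results. Section 5 gives numerical values, and Section 6 discusses the scope of the results.

## 2. System Model

Players $P_1$ (the leader) and $P_2$ (the follower) own independent random walks $x_1(t)$ and $x_2(t)$ with known initial values. In each slot, $x_i$ moves by $+1$ or $-1$ with probability $\alpha_i\in(0,1/2)$ each, and otherwise stays in place. Player $P_i$ chooses $u_i(t)\in\{0,1\}$ in slots $t=1,2,\dots$. If either player chooses $1$, both current states are revealed to both players. Let $\hat x_i(t)$ be the last revealed value of $x_i$. The average cost of $P_i$ over $T$ slots is

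$$
J_i^T=\frac1T\sum_{t=1}^T\mathbb E\big[(x_{-i}(t)-\hat x_{-i}(t))^2-\alpha\,(x_i(t)-\hat x_i(t))^2+c_iu_i(t)\big],
$$

where $-i$ denotes the other player, $\alpha$ is the weight on concealment, and $c_i>0$.

The leader commits to a **schedule** $\eta_1$, which is an arbitrary law for the process $u_1$. A **follower policy** $\eta_2$ specifies $u_2(t)$ as a function of $u_1(1),\dots,u_1(t-1)$ and a private random seed. The process $u_1$, the seed and the walks are mutually independent. The follower knows the law $\eta_1$, but sees its realization only as it unfolds. Constant-probability policies are special cases on both sides. Since the sampling times are independent of the walks, $\hat x_i(t)$ is the opponent's conditional mean of $x_i(t)$.

Long-run averages need not converge under an arbitrary schedule, so we define best responses as follows.

**Definition 1.** A policy $\eta_2$ is a *best response* to $\eta_1$, written $\eta_2\in BR(\eta_1)$, if

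$$
J_2^T(\eta_1,\eta_2)-\inf_{\eta_2'}J_2^T(\eta_1,\eta_2')\to0\qquad(T\to\infty).
$$

We show below that best responses exist. Hence, whenever the infimum converges, they are exactly the minimizers of $\limsup_T J_2^T$.

## 3. Average Estimation Error Analysis

Let $\Delta(t)$ be the common age. Thus $\Delta(0)=0$, and $\Delta(t)$ equals $0$ if someone samples in slot $t$ and $\Delta(t-1)+1$ otherwise. Put

$$
A_T=\frac1T\sum_{t=1}^T\mathbb E\Delta(t),\qquad r_{i,T}=\frac1T\sum_{t=1}^T\mathbb Eu_i(t).
$$

By independence, $\mathbb E(x_i(t)-\hat x_i(t))^2=2\alpha_i\mathbb E\Delta(t)$. The follower's average error is therefore $2\alpha_1A_T$, and

$$
J_i^T=c_i(K_iA_T+r_{i,T}),\qquad K_i=\frac{2(\alpha_{-i}-\alpha\alpha_i)}{c_i}.\tag{1}
$$

**We assume throughout that $K_2>0$**, since otherwise the follower has no reason to sample. We write

$$
\gamma=1/K_2,\qquad \ell=\sqrt{2\gamma},\qquad h=1/\ell .
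$$

A sample costs the follower as much as $\gamma$ units of age. Sampling alone every $L$ slots costs him $(L-1)/2+\gamma/L$ such units per slot, so $\ell$ is his ideal period.

**Lemma 2.** *Every schedule has a best response.*

*Proof.* Divide time into blocks of lengths $1,2,3,\dots$. Let the follower sample in the last slot of every block. Subject to this, let him minimize the conditional expected cost of each block.

Adding these end-of-block samples to any other policy raises its total cost by at most $c_2$ per block. Because $u_1$ does not react to the follower, the modified policy costs at least as much as ours in every complete block, in expectation. In the last, incomplete block our expected cost is at most $c_2$ times the block length, since sampling in every slot is feasible. The difference in Definition 1 is thus $O(T^{-1/2})$. ∎

Comparison with sampling in every slot also shows that $A_T$ is bounded under any best response.

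We say that a schedule has **budget** $\varepsilon$ if $\ell\limsup_T r_{1,T}\le\varepsilon$. We measure its effect by

$$
D_T=\frac{2A_T+1}{\ell}-1,
$$

which vanishes when $A_T=(\ell-1)/2$.

To express $D_T$ and $J_2^T$ conveniently, we measure time in units of $\ell$ slots, so that a slot has length $h$. Fix $T$ and add a fictitious leader sample in slot $T+1$. The leader's samples cut $[0,h(T+1)]$ into **rounds**.

At the start of a round, the follower's policy and seed determine a **plan** $0=s_0<s_1<s_2<\cdots$. This lists the offsets at which he will sample if the round lasts that long. We let him sample in every slot after $T$, so that every plan is an infinite sequence tending to infinity. For a round of length $X$, put

$$
N=\max\{k:s_k\le X\},\qquad d_k=s_k-s_{k-1}-1,\qquad d_*=X-s_N-1,
$$

$$
\Phi=\Phi(s,X)=\sum_{k=1}^Nd_k^2+d_*^2 .
$$

The round consists of $N+1$ intervals, the last of which may have length zero. Their deviations from $1$ sum to $X-N-1$, so their squared lengths sum to

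$$
\Phi+2X-N-1\ \ge\ 0.\tag{2}
$$

An interval of $L$ slots contributes $L(L-1)/2$ to the total age. Hence $K_2$ times the total age in the round is $\Phi+(2-h)X-N-1$.

For a quantity $F$ attached to each round, let $\langle F\rangle$ be the expected sum of $F$ over all rounds, divided by $h(T+1)$. Write $o_T(1)$ for terms that vanish as $T\to\infty$. Then $\langle X\rangle=1$, $\langle1\rangle=\ell r_{1,T}+o_T(1)$, and

$$
\frac{T J_2^T}{c_2\,h(T+1)}=\langle\Phi\rangle+2-h-\langle1\rangle+o_T(1),\tag{3}
$$

uniformly over policies. When $A_T$ is bounded, we also have

$$
D_T=\langle\Phi\rangle+\langle X-N-1\rangle+o_T(1).\tag{4}
$$

The follower cannot affect $\langle1\rangle$. By (3), his task is simply to minimize $\langle\Phi\rangle$.

**Lemma 3.** *Let $h\le1$, let the schedule have budget $\varepsilon\ge0$, and let the follower best respond.*

*(a) We have $\limsup_T\langle\Phi\rangle\le4(\varepsilon+h^2)$ and*

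$$
\limsup_T|D_T|\le3\sqrt{\varepsilon+h^2}+8(\varepsilon+h^2).
$$

*(b) Suppose that $h^2\le\varepsilon\le1$. Consider any rule that chooses a real-valued plan $s'$ at the start of each round, using the leader's past samples and private randomness. Put $\Phi'=\Phi(s',X)$. For all large $T$, uniformly over such rules,*

$$
\langle\Phi\rangle\le\langle\Phi'\rangle+O(h\sqrt\varepsilon),
$$

*with an absolute implied constant.*

*Proof.* Round the entries of $s'$ up to multiples of $h$. Since $X$ is a multiple of $h$, the count $N'$ of this plan is unchanged, and each of its $N'+1$ deviations changes by at most $h$. Deleting repeated entries can only lower $\Phi$, and the result is an admissible policy. By (2), $\langle N'+1\rangle\le2+\langle\Phi'\rangle$. Definition 1, (3) and Minkowski's inequality now give

$$
\sqrt{\langle\Phi\rangle}\le\sqrt{\langle\Phi'\rangle}+h\sqrt{2+\langle\Phi'\rangle}+o_T(1).\tag{5}
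$$

The plan $s'_k=k$ has $\Phi'\le1$, which yields the first bound in (a). By Cauchy–Schwarz and (2),

$$
|\langle X-N-1\rangle|\le\sqrt{\langle N+1\rangle\langle\Phi\rangle}\le\sqrt{2\langle\Phi\rangle}+\langle\Phi\rangle ,
$$

so (4) yields the second bound.

In (b) we may assume that $\langle\Phi'\rangle\le\langle\Phi\rangle=O(\varepsilon)$, and the claim follows by squaring (5). ∎

In particular, against a silent leader every best response satisfies

$$
\limsup_T|D_T|\le11h,\quad\text{so that}\quad A_T=\ell/2+O(1)\ \text{ for large }T.\tag{6}
$$

This is our benchmark.

## 4. Equilibrium Characterization

**Definition 4.** Let $J_1=\limsup_TJ_1^T$. The leader's optimistic and pessimistic *Stackelberg values* are

$$
\inf_{\eta_1}\ \inf_{\eta_2\in BR(\eta_1)}J_1\qquad\text{and}\qquad\inf_{\eta_1}\ \sup_{\eta_2\in BR(\eta_1)}J_1 .
$$

We write $J_1^*$ for either one, since our statements hold for both. A schedule and a best response to it form a *$\zeta$-SE* if $J_1$ is within $\zeta$ of the optimistic value.

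We treat two cases: a leader with no constraint on its budget, and a leader with a small budget.

### 4.1 An unconstrained leader

Let $n$ be the least positive integer with $n(n+1)\ge\gamma$. It minimizes $a+\gamma/a$ over the positive integers, and we denote the minimum by $\bar L=n+\gamma/n$. Define

$$
G^*(a)=\begin{cases}1-a/\bar L,&0\le a\le n,\\[3pt] \dfrac{\gamma}{\gamma+n^2}\displaystyle\prod_{j=n+1}^{a}\frac{\gamma}{\gamma+j},&a\ge n,\end{cases}
\qquad A^*=\sum_{a\ge1}G^*(a).\tag{7}
$$

Let $G_T(a)=\frac1T\sum_{t=1}^T\mathbb P(\Delta(t)\ge a)$ be the tail of the age distribution.

**Theorem 5.** *Let $K_2>0$.*

*(a) For every schedule and every best response, $\limsup_TG_T(a)\le G^*(a)$ for all $a$, and $\limsup_TA_T\le A^*$.*

*(b) Let the leader sample in the $a$-th slot after its own last sample (or after time $0$) with probability*

$$
p^*(a)=\frac{\big(a(a+1)-\gamma\big)^+}{a\,(a+1+\gamma)}.\tag{8}
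$$

*Then never sampling is a best response. Under it, $G_T(a)\to G^*(a)$ for all $a$, $A_T\to A^*$, and $r_{1,T}\to1/\bar L$.*

*(c) If (8) is used with some $\gamma'\in(0,\gamma)$ in place of $\gamma$, then all best responses have the same limiting mean age. This age tends to $A^*$ as $\gamma'\uparrow\gamma$.*

*(d) As $K_2\to0$,*

$$
\frac{A^*}{\ell/2}\to\frac1{\sqrt2}\left(\frac32+\int_1^\infty e^{(1-y^2)/2}\,dy\right)=1.524\ldots
$$

*Proof.* In this proof time is counted in slots.

(a) Fix $a\ge1$, and let $\Delta$ be the age under the given best response. Let the follower keep all his samples and add one in each slot $t$ with $\Delta(t-1)=a-1$. This lowers the age by $a$ whenever $\Delta(t)\ge a$. It adds at most $T(G_T(a-1)-G_T(a))+1$ samples in expectation. Hence every subsequential pointwise limit $G$ of $G_T$ satisfies

$$
aG(a)\le\gamma\big(G(a-1)-G(a)\big).\tag{9}
$$

Every visit of the age to $a$ is preceded by a visit to $a-1$, so $G$ is convex. Together with $G(0)=1$ and (9), this gives

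$$
1-G(n)\ge n\big(G(n-1)-G(n)\big)\ge n^2G(n)/\gamma .
$$

Thus $G(n)\le G^*(n)$. Convexity extends this bound to $a<n$, and (9) extends it to $a>n$.

For the mean, let the follower instead add a sample in every slot with $\Delta(t-1)\ge a-1$. The new age is zero whenever $\Delta(t)\ge a$. It follows that $\sum_{j\ge a}G_T(j)\le\gamma G_T(a-1)+o_T(1)$, and therefore

$$
\limsup_TA_T\le\sum_{j=1}^{a-1}G^*(j)+\gamma G^*(a-1).
$$

Now let $a\to\infty$.

(b) The gaps between the leader's samples are i.i.d. copies of a variable $L$. We claim that

$$
\mathbb P(L\ge a)=\bar L\big(G^*(a-1)-G^*(a)\big).
$$

Both sides equal $1$ for $1\le a\le n$. For $a\ge n$, the right side is $\bar LaG^*(a)/\gamma$. Its ratio at $a+1$ and $a$ is $\frac{(a+1)\gamma}{a(a+1+\gamma)}=1-p^*(a)$, which proves the claim.

Consequently $\mathbb EL=\bar L$, $\mathbb E(L-a)^+=\bar LG^*(a)$, and

$$
a\,\mathbb E(L-a)^+\le\gamma\,\mathbb P(L\ge a)\qquad(a\ge1).\tag{10}
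$$

Indeed, (10) is an equality for $a\ge n$, and for $a<n$ it says that $\bar L\le a+\gamma/a$.

Suppose that the follower plans to sample at offsets $a_1<a_2<\cdots$ within a gap, and put $a_0=0$. This plan is independent of the length of the gap. He takes $\sum_k\mathbf 1\{L\ge a_k\}$ samples and reduces the total age by

$$
\sum_k(a_k-a_{k-1})(L-a_k)^+\le\sum_ka_k(L-a_k)^+ .
$$

A finite horizon removes the terms that lie beyond it and can only reduce the other savings. By (10), every policy lowers $A_T$ by at most $\gamma r_{2,T}$ relative to never sampling. Hence never sampling is optimal for every $T$. The stated limits follow from the renewal reward theorem.

(c) Now every policy lowers $A_T$ by at most $\gamma'r_{2,T}$, at a cost of $\gamma r_{2,T}$. A best response must have $r_{2,T}\to0$, so its reduction of $A_T$ vanishes. The limiting age is (7) evaluated at $\gamma'$, and (7) is left-continuous in $\gamma$.

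(d) We have $n\sim\sqrt\gamma$. Thus $G^*(\lfloor y\sqrt\gamma\rfloor)$ tends to $1-y/2$ for $y\le1$, and to $\frac12e^{(1-y^2)/2}$ for $y\ge1$. The bound $G^*(a)\le(1+n/\gamma)^{-(a-n)}$ for $a\ge n$ justifies dominated convergence. Finally, $\ell/2=\sqrt{\gamma/2}$. ∎

The schedule (8) waits for about $\sqrt\gamma$ slots. It then samples with just enough probability that the follower never gains by looking. Randomization matters here: by the criterion (10), a periodic schedule keeps the follower silent only if its period is at most $\bar L$, which gives the smaller limiting ratio $\sqrt2$.

Combining Theorem 5 with (1) gives the following.

**Corollary 6.** *If $K_1<0<K_2$, then*

$$
c_1K_1A^*\le J_1^*\le c_1K_1A^*+c_1/\bar L ,
$$

*and the schedule (8) with a silent follower is a $(c_1/\bar L)$-SE. In particular, $J_1^*\to2(\alpha_2-\alpha\alpha_1)A^*$ as $c_1\to0$ with the other parameters fixed.*

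### 4.2 A leader with a small budget

We now work in the regime

$$
\varepsilon\to0,\qquad K_2/\varepsilon\to0.\tag{11}
$$

The second condition says that $h=o(\sqrt\varepsilon)$. We always let $T\to\infty$ first.

The reason to expect a square root is as follows. Changing his period by a fraction $\delta$ costs the follower only $\delta^2$ per period. Being in phase with the free samples is worth an amount of order $\varepsilon$ per period. Three lemmas turn this observation into a sharp result. The first identifies the constant, the second limits what any schedule can do, and the third analyzes a schedule that approaches the limit.

Let $q(y)=(1-\{y\})^2$, where $\{y\}$ is the fractional part of $y$. For $b\in[0,1]$ and $\phi\in(0,1)$, put

$$
Q(b,\phi)=q(b-\phi)-(1-b)^2=\phi^2+2(1-b)\phi-\mathbf 1\{b<\phi\}(1+2\phi-2b).
$$

If a round ends at offset $b$ within a period of the follower, then $Q(b,\phi)$ is the change in $d_*^2$ caused by delaying his samples by $\phi$.

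For $2^{-1/2}\le\beta\le1$ and $\nu\ge0$, define

$$
W(\phi)=\begin{cases}\phi^2+2\nu\phi,&0\le\phi\le\beta,\\ (\beta^2+2\nu\beta)\,e^{-4(\phi-\beta)},&\beta\le\phi\le1,\end{cases}
$$

and $F(\phi)=\phi^2+2\nu\phi-W(\phi)\ge0$. Consider the two equations

$$
\nu=\int_\beta^1e^{-2(1-\phi)}F(\phi)\,d\phi,\qquad \frac1{\sqrt{W(1)}}=\int_0^1\frac{2\phi}{\sqrt{W(\phi)}}\,d\phi .\tag{12}
$$

**Lemma 7.** *The equations (12) have exactly one solution $(\beta,\nu)$ in the stated range, and it has $\nu>0$. For this solution,*

$$
\kappa:=\int_0^1\sqrt{W(\phi)}\,d\phi\ \in\ \big(1/2,\ 1/\sqrt3\big).\tag{13}
$$

*There is a probability measure $\mu$ on $[\beta,1]$, whose only atom is at $1$, such that*

$$
\int Q(b,\phi)\,\mu(db)=W(\phi)\qquad(0<\phi<1).\tag{14}
$$

*Moreover,*

$$
g(b):=\int_0^1\frac{Q(b,\phi)}{\sqrt{W(\phi)}}\,d\phi\le\kappa\qquad(0\le b\le1).\tag{15}
$$

*Proof.* *Existence.* Put $\Lambda=e^{2(1-\beta)}<9/5$. The first equation has the form $\nu=a_0+a_1\nu$, where $a_0\in[0,2/9)$ and $a_1\in[0,4/9)$ are continuous in $\beta$. It determines a continuous function $\nu(\beta)\in[0,2/5)$, which vanishes only at $\beta=1$.

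Multiplied by $\sqrt{W(\beta)}$, the second equation becomes

$$
\frac\Lambda2+\beta-\frac12=2\sqrt{W(\beta)}\int_0^\beta\frac{\phi}{\sqrt{W(\phi)}}\,d\phi .
$$

At $\beta=1$ the two sides are $1$ and $2$. At $\beta=2^{-1/2}$ the left side exceeds $1$. The right side is then at most $2\beta^2=1$, because the integrand is nondecreasing. By continuity a solution exists, and every solution has $\beta<1$ and $\nu>0$. Fix one.

*Proof of (14).* Let $I(\phi)=\int_0^\phi e^{-2(\phi-y)}F(y)\,dy$ and $M=I'=F-2I$. Then $M=0$ on $[0,\beta]$, $I(1)=\nu$, and $M(1)=1-W(1)$. On $(\beta,1)$ we have $W\ge\beta^2\Lambda^{-2}>0.15$, so

$$
M'=F'-2M\ge F'-2F=2\phi(1-\phi)+2\nu(1-2\phi)+6W\ge6W-2\nu>0 .
$$

Let $\mu$ have density $M'$ on $(\beta,1)$ and mass $W(1)$ at $1$. This is a probability measure with $\int(1-b)\,\mu(db)=I(1)=\nu$. Hence

$$
\int Q(b,\phi)\,\mu(db)=\phi^2+2\nu\phi-M(\phi)-2I(\phi)=W(\phi).
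$$

*Proof of (15).* The function $W^{-1/2}$ is integrable because $\nu>0$. Thus $g$ is continuous on $[0,1]$, and on $(0,1)$ it has the continuous derivative

$$
g'(b)=W(b)^{-1/2}+2\int_b^1W^{-1/2}\,d\phi-2\int_0^1\phi\,W^{-1/2}\,d\phi .
$$

This derivative is decreasing on $(0,\beta]$ and constant on $[\beta,1)$. The constant is zero by (12). So $g$ takes its maximum value on all of $[\beta,1]$. By (14), that value is $\int g\,d\mu=\kappa$.

*Uniqueness and bounds.* Suppose that $\widetilde W=\int Q(b,\cdot)\,\tilde\mu(db)\ge0$ for a probability measure $\tilde\mu$ on $[0,1]$. By Cauchy–Schwarz and (15),

$$
\Big(\int\widetilde W^{1/2}\Big)^2\le\kappa\int\widetilde W\,W^{-1/2}\le\kappa^2,
$$

with equality throughout only if $\widetilde W=W$. Applying this to two solutions, in both orders, proves uniqueness. Applying it to the point mass at $1$, for which $\widetilde W=\phi^2$, gives $\kappa>1/2$. Finally, $\kappa^2\le\int W=\frac13-\int(1-b)^2\mu(db)<\frac13$. ∎

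The next lemma constructs a deviation in which the follower gradually drops or inserts one sample in about every $m$. Its bound holds for each round length separately, so it applies to every schedule.

**Lemma 8.** *Let $\omega=\int_0^1W^{-1/2}$, let $\sigma\in\{-1,1\}$, and let $m$ be a large integer. To every plan $s$ one can assign a random plan $s'$ such that, for all $X>0$,*

$$
(m+\sigma)\big(\mathbb E\,\Phi(s',X)-\Phi\big)\le2\sigma\sum_{k=1}^Nd_k+\frac{\kappa\omega N}{m}+\frac{\kappa m}{\omega}+\zeta_m\Big(m+m\Phi+\frac Nm\Big).\tag{16}
$$

*Here $N$, $d_k$ and $\Phi$ refer to $(s,X)$, and $\zeta_m\to0$ does not depend on $s$ or $X$.*

*Proof.* In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ and are uniform in $s$ and $X$.

*Step 1: construction.* Let $Z:[0,1]\to[0,1]$ be the inverse of $\phi\mapsto\omega^{-1}\int_0^\phi W^{-1/2}$. It is Lipschitz, and $\int_0^1(Z')^2=\kappa\omega$. For $0\le j\le m$, put

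$$
\begin{aligned}
\phi_j&=Z(j/m),& y_j&=j+\phi_j&&\text{if }\sigma=1,\\
\phi_j&=Z(1-j/m),& y_j&=j-1+\phi_j&&\text{if }\sigma=-1.
\end{aligned}
$$

Then $y_0=0$ and $y_m=m+\sigma$. The numbers $v_j=y_j-y_{j-1}-1$ satisfy

$$
v_j=O(1/m),\qquad\sum_jv_j=\sigma,\qquad\sum_jv_j^2\le\kappa\omega/m .
$$

Let $S$ be the piecewise linear function with $S(k)=s_k$, and let $d(y)=S'(y)-1=d_{\lceil y\rceil}$. The **slip at $k$** replaces $s_k,\dots,s_{k+m+\sigma}$ by $S(k+y_0),\dots,S(k+y_m)$, which leaves both endpoints fixed. Let $\Gamma_k$ be the resulting change in $\Phi$. It is zero for $k>N$.

We make slips only where the plan is regular. Put

$$
\mathcal B=\{0\}\cup\{i\ge1:|d_i|>m^{-1/4}\},\qquad
\theta_k=\min\big\{1,\ m^{-5/4}(\operatorname{dist}(k,\mathcal B)-2m)^+\big\}
$$

for $k\ge0$, and $\theta_k=0$ for $k<0$. Choose a residue class modulo $m+\sigma$ uniformly at random. At each $k$ in that class, perform the slip with probability $\theta_k$. This defines $s'$ without reference to $X$. These slips act on non-overlapping blocks, so their effects add. The left side of (16) therefore equals $\sum_k\theta_k\Gamma_k$.

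Let $I_j=[k+y_{j-1},k+y_j]$. The $j$-th new interval of the slip at $k$ has deviation $d_j'=v_j+\int_{I_j}d$. By Cauchy–Schwarz,

$$
(d'_j)^2\le v_j^2+2v_j\int_{I_j}d+(1+v_j)\int_{I_j}d^2 .\tag{17}
$$

*Step 2: completed slips.* Suppose that $k+m+\sigma\le N$. Summing (17) gives

$$
\Gamma_k\le\frac{\kappa\omega}m+2\sum_{i=1}^{m+\sigma}\lambda_id_{k+i}+O(1/m)\sum_{i=1}^{m+\sigma}d_{k+i}^2 ,
$$

where $\lambda_i=\sum_jv_j\,\big|[y_{j-1},y_j]\cap[i-1,i]\big|$. We have $\lambda_i=O(1/m)$ and $\sum_i\lambda_i=\sum_jv_j(1+v_j)=\sigma+O(1/m)$.

Multiply by $\theta_k$ and sum over the completed slips. The coefficient of each $d_i$ with $i\le N$ is $O(1)$. It equals $2\sigma+O(1/m)$ unless $i$ lies within $5m^{5/4}$ of $\mathcal B\cup\{N\}$.

The set $\mathcal B$ has at most $1+m^{1/2}\Phi$ elements up to $N$. An index $i\le N$ that is close to a later element is also close to $N$. Hence there are $O(m^{7/4}(1+\Phi))$ exceptional indices. By Cauchy–Schwarz, the sum of $|d_i|$ over them is $O(m^{7/8}(1+\Phi))$. Also $m^{-1}\sum_{i\le N}|d_i|\le N/m^2+\Phi$. We obtain

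$$
\sum_{\text{completed}}\theta_k\Gamma_k\le\frac{\kappa\omega N}m+2\sigma\sum_{i=1}^Nd_i+O\big(m^{7/8}(1+\Phi)+N/m^2\big).\tag{18}
$$

*Step 3: interrupted slips.* Write $X=S(N+b)$ with $0\le b<1$. Consider $k=N-i$ with $0\le i<m+\sigma$ and $\theta_k>0$. Then $|d|\le m^{-1/4}$ on the whole block. Let $j$ satisfy $y_j\le i+b<y_{j+1}$, so that $|j-i|\le2$.

By (17), the $j$ completed new intervals contribute at most $\int_k^Nd^2+O(m^{-1/4})$ to $\Phi$. The old and new final intervals have lengths $b$ and $i+b-y_j$, each up to $O(m^{-1/4})$. Thus

$$
\Gamma_{N-i}\le\big(1-(i+b-y_j)\big)^2-(1-b)^2+O(m^{-1/4}).
$$

The number $i+b-y_j$ lies in $[0,1+O(1/m))$ and is congruent to $b-\phi_i+O(1/m)$ modulo $1$. So the first square is bounded, and it equals $q(b-\phi_i)+O(1/m)$ unless $b-\phi_i$ is within $O(1/m)$ of an integer. Since $W^{-1/2}$ is integrable, only $o(m)$ indices $i$ are of the latter kind, uniformly in $b$.

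Using $\theta_{N-i}=\theta_N+O(m^{-1/4})$, we find

$$
\sum_{\text{interrupted}}\theta_k\Gamma_k\le\theta_N\sum_{i=0}^{m+\sigma-1}\big[q(b-\phi_i)-(1-b)^2\big]+o(m).
$$

The function $t\mapsto q(b-Z(t))$ has total variation at most $2$. Comparing the last sum with its integral shows that it equals $m\,g(b)/\omega+O(1)$. By (15), the interrupted slips contribute at most $\kappa m/\omega+o(m)$. Adding (18) proves (16). ∎

We next define the leader's schedule. Fix $z\in(-\kappa,\kappa)$. Let $P$ be a multiple of $h$ nearest to $1+z\sqrt\varepsilon$, and put $p=\varepsilon P/(1+\varepsilon P)$. The **lottery with parameter $z$** has i.i.d. round lengths

$$
X=PR+B.\tag{19}
$$

Here $\mathbb P(R=j)=p(1-p)^j$ for $j\ge0$, and $B$ is $(P-h)b$ rounded up to a multiple of $h$, where $b\sim\mu$ is independent of $R$.

In other words, in each period of length $P$ the leader samples with probability $p$, at the offset $B$, and it restarts its clock after doing so. Since $1/\varepsilon\le\mathbb EX\le1/\varepsilon+P$, the lottery has budget $\varepsilon$.

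**Lemma 9.** *Let $X$ be as in (19), and put $V=\int(1-b)^2\mu(db)$. In the regime (11), the plan $s_k=kP$ has $\mathbb E\Phi=z^2+V+o(1)$. Moreover, there is $c>0$, depending only on $z$, such that uniformly over all plans,*

$$
(1+o(1))\,\mathbb E\Phi\ \ge\ z^2+V-o(1)+c\sqrt\varepsilon\;\mathbb E\,|X/P-N| .\tag{20}
$$

*Proof.* Put $\delta=P-1=(z+o(1))\sqrt\varepsilon$. For $s_k=kP$ we have $\Phi=R\delta^2+(1-B)^2$, which gives the first claim.

Now take any plan. We may assume that $\mathbb E\Phi<\infty$, and then $\mathbb EN<\infty$ by (2). Define the phases $\psi_k=s_k/P-k$ and their increments $v_k=\psi_k-\psi_{k-1}$. Since $d_k=\delta+Pv_k$,

$$
\Phi=N\delta^2+2\delta P\psi_N+\sum_{k=1}^NP^2v_k^2+d_*^2 .\tag{21}
$$

Choose a $1$-periodic Lipschitz function $f$ with $0\le f\le\sqrt W$ on $[0,1]$ and $\kappa':=\int_0^1f>|z|$. Note that $f(0)=f(1)=0$. Let $H(\psi)=\int_0^\psi f$.

*Step 1: the final interval.* We first claim that

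$$
\mathbb E\,q(B/P-\phi)\ge V+f(\phi)^2-o(1)\quad\text{uniformly in }\phi\in[0,1].\tag{22}
$$

By compactness, it suffices to check this along sequences with $\phi\to\phi^*$. We have $B/P\to b$. If $0<\phi^*<1$, then $\mu$ has no atom at $\phi^*$, and the left side tends to $V+W(\phi^*)$ by (14). If $\phi^*\in\{0,1\}$, its lower limit is at least $V$ by Fatou's lemma. This proves (22).

Fix $k\ge1$ with $|v_k|\le\varepsilon^{1/4}$, and write $s_{k-1}=P(j+\phi)$ with $j$ an integer and $\phi=\{\psi_{k-1}\}$. Given $B$, the first possible value of $X$ at or after $s_{k-1}$ is $s_{k-1}+P\{B/P-\phi\}$. It corresponds to $R=j$ or $R=j+1$. Its probability given $B$ is therefore at least

$$
p(1-p)^{j+1}=p(1-p)\,\mathbb P(R\ge j)\ge p(1-p)\,\mathbb P(N\ge k).
$$

If this value lies before $s_k$, it gives $N=k-1$ and $d_*^2=q(B/P-\phi)+o(1)$. If it does not, then $q(B/P-\phi)\le\sqrt\varepsilon$. Summing over $k$, and using (22) and $p\sim\varepsilon$, we obtain

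$$
\mathbb Ed_*^2\ge\varepsilon\,\mathbb E\sum_{k=1}^N\mathbf 1\{|v_k|\le\varepsilon^{1/4}\}\big(V+f(\psi_{k-1})^2\big)-o(\varepsilon)\,\mathbb EN .\tag{23}
$$

*Step 2: the cost of changing phase.* For every $k$,

$$
P^2v_k^2+\varepsilon\,\mathbf 1\{|v_k|\le\varepsilon^{1/4}\}\big(V+f(\psi_{k-1})^2\big)\ge\varepsilon V+2\sqrt\varepsilon\,|H(\psi_k)-H(\psi_{k-1})|-o(\varepsilon).\tag{24}
$$

Indeed, if $|v_k|>\varepsilon^{1/4}$, the right side is at most $O(\varepsilon^{1/4})v_k^2$. Otherwise, with $C$ the Lipschitz constant of $f$,

$$
2\sqrt\varepsilon\,|H(\psi_k)-H(\psi_{k-1})|\le2\sqrt\varepsilon f(\psi_{k-1})|v_k|+2C\sqrt\varepsilon\,v_k^2\le P^2v_k^2+\frac{\varepsilon f(\psi_{k-1})^2}{P^2-2C\sqrt\varepsilon},
$$

and the last denominator tends to $1$.

*Step 3: summation.* We have $\sum_{k\le N}|H(\psi_k)-H(\psi_{k-1})|\ge|H(\psi_N)|\ge\kappa'|\psi_N|-O(1)$. With $c=(\kappa'-|z|)/2$, relations (21), (23) and (24) yield

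$$
\mathbb E\Phi\ge\varepsilon\,\mathbb EN\,\big(z^2+V-o(1)\big)+2c\sqrt\varepsilon\;\mathbb E|\psi_N|-o(1).
$$

Let $Y=X/P-N=\psi_N+(1+d_*)/P$. Then $|\psi_N|\ge|Y|-O(1+\Phi)$ and $\varepsilon\mathbb EN\ge1-o(1)-\varepsilon\mathbb E|Y|$. Substituting these two bounds gives (20). ∎

We can now state the square-root law. By (6), $D_T$ equals the relative change in the follower's error compared with a silent leader, up to $o(\sqrt\varepsilon)$.

**Theorem 10.** *Let $\varepsilon\to0$ and $K_2/\varepsilon\to0$, and let $\kappa$ be given by (13).*

*(a) Uniformly over all schedules with budget $\varepsilon$ and all best responses,*

$$
\limsup_T|D_T|\le(\kappa+o(1))\sqrt\varepsilon .
$$

*(b) For each fixed $z\in(-\kappa,\kappa)$, the lottery with parameter $z$ has budget $\varepsilon$. Uniformly over all best responses to it,*

$$
\limsup_T\big|D_T-z\sqrt\varepsilon\big|=o(\sqrt\varepsilon).
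$$

*Proof.* All estimates below hold for sufficiently large $T$. By Lemma 3(a) and (4), $\langle\Phi\rangle=O(\varepsilon)$ and $\langle N\rangle=1+o(1)$. Since $X-N-1=\sum_{k\le N}d_k+d_*$ and $|d_*|\le1+\Phi$,

$$
D_T=\Big\langle\sum_{k\le N}d_k\Big\rangle+O(\varepsilon)=1-\langle N\rangle+O(\varepsilon).\tag{25}
$$

(a) Apply Lemma 8 in every round, with $m=\lceil\omega/\sqrt\varepsilon\rceil$. Lemma 3(b) gives $\langle\Phi'\rangle-\langle\Phi\rangle\ge-o(\varepsilon)$. Averaging (16), and using $\langle1\rangle\le(1+o(1))\varepsilon$, we get

$$
-o(\sqrt\varepsilon)\le2\sigma D_T+2\kappa\sqrt\varepsilon+o(\sqrt\varepsilon).
$$

This holds for both signs $\sigma$, which proves (a).

(b) Let the last round run to its true end. Its expected remaining length is bounded in $T$, so this changes our averages by $o_T(1)$. The length of each round is now independent of its plan and of the event that the round starts by slot $T$. We may therefore sum (20) over the rounds:

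$$
(1+o(1))\langle\Phi\rangle\ge\langle1\rangle\big(z^2+V-o(1)\big)+c\sqrt\varepsilon\,\big\langle|X/P-N|\big\rangle .
$$

Comparison with the admissible plan $s_k=kP$ gives $\langle\Phi\rangle\le\langle1\rangle(z^2+V+o(1))$. As $\langle1\rangle\sim\varepsilon$, it follows that $\langle|X/P-N|\rangle=o(\sqrt\varepsilon)$. Thus $\langle N\rangle=1/P+o(\sqrt\varepsilon)$, and (25) gives the claim. ∎

The first samples of the leader thus have a very large marginal effect, which changes the equilibrium.

**Corollary 11.** *Let $\rho=K_1/K_2$, of either sign, and let $J_1^0=c_1K_1(\ell-1)/2$.*

*(a) There is an absolute constant $C$ with the following property. If $0<K_2\le1/C$ and $|K_1|\ge CK_2^{3/2}$, then some lottery gives the leader a strictly lower cost than silence, whichever best responses are used.*

*(b) Let $\rho\to0$ and $K_2/\rho^2\to0$. Then*

$$
J_1^*=J_1^0-\Big(\frac{\kappa^2}4+o(1)\Big)\frac{c_1\rho^2}{\ell},
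$$

*whereas silence costs $J_1^0+o(c_1\rho^2/\ell)$. In every $o(c_1\rho^2/\ell)$-SE,*

$$
\ell\limsup_Tr_{1,T}=\Big(\frac{\kappa^2}4+o(1)\Big)\rho^2 .
$$

*Proof.* By (1), the normalized cost $\mathcal J=\ell(J_1-J_1^0)/c_1$ equals $\limsup_T(\rho D_T+\ell r_{1,T})$. By (6), silence gives $|\mathcal J|\le11|\rho|h$.

(a) Use the lottery with $z=-\frac12\operatorname{sgn}\rho$ and $\varepsilon=C_0h^2$, where $C_0\ge900$ is a sufficiently large constant. For small $h$, Theorem 10(b) gives

$$
\mathcal J\le\varepsilon-0.4|\rho|\sqrt\varepsilon\le C_0h^2-12|\rho|h .
$$

This is less than $-11|\rho|h$ once $|\rho|>C_0h=C_0\sqrt{K_2/2}$.

(b) Here $h=o(|\rho|)$, which gives the claim about silence. For any schedule, put $\varepsilon=\ell\limsup_Tr_{1,T}$. Then $\mathcal J\ge\varepsilon-|\rho|\limsup_T|D_T|$. If $\varepsilon>16\rho^2$, this is positive by Lemma 3(a). Otherwise, apply Theorem 10(a) with the budget $\varepsilon+h|\rho|$, which satisfies (11), to obtain

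$$
\mathcal J\ge\Big(\sqrt\varepsilon-\frac{\kappa|\rho|}2\Big)^2-\frac{\kappa^2\rho^2}4-o(\rho^2).\tag{26}
$$

Conversely, take $\varepsilon=\kappa^2\rho^2/4$ in Theorem 10(b), with $z$ arbitrarily close to $-\kappa\operatorname{sgn}\rho$. This gives $\mathcal J\le-(\kappa^2/4-o(1))\rho^2$ against every best response. The formula for $J_1^*$ follows, and (26) then gives the last claim. ∎

## 5. Numerical Results

We compare Theorem 5 with the game in which both players use constant probabilities. There, the best response computed by Dokme et al. (2024) gives mean age $(\sqrt\gamma-1)^+$ against a silent leader. The largest age that the leader can induce is $\sqrt{\gamma+1/4}-1/2$, reached at the smallest probability that keeps the follower silent. The difference is always less than one slot. In our game it is asymptotic to about $0.37\sqrt\gamma$ slots.

The table lists mean ages obtained from these formulas and from (7). In each row $\ell$ is an integer, so by (3) and (4) our silent benchmark is exactly $(\ell-1)/2$.

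| $K_2$ | Constant probabilities: silent leader | Constant probabilities: largest age | This paper: silent leader | This paper: largest age $A^*$ | Ratio of the last two |
|---|---|---|---|---|---|
| $0.5$ | 0.414 | 1.000 | 0.5 | 1.195 | 2.39 |
| $0.125$ | 1.828 | 2.372 | 1.5 | 2.671 | 1.78 |
| $0.02$ | 6.071 | 6.589 | 4.5 | 7.236 | 1.61 |
| $\to0$ | $\sim\sqrt\gamma$ | $\sim\sqrt\gamma$ | $\sim0.707\sqrt\gamma$ | $\sim1.078\sqrt\gamma$ | 1.524 |

In every row, $A^*$ exceeds the largest age in the constant-probability game, although our follower has far more policies at his disposal.

Solving (12) numerically gives $\beta\approx0.784$, $\nu\approx0.084$ and $\kappa\approx0.516$. None of the proofs uses these decimal values. The lottery places about $31.5\%$ of its samples at the very end of a period and spreads the rest over the last $21.6\%$ of the period. Placing all of them at the end gives the constant $1/2$ in the argument of Lemma 9. In the regime of Corollary 11(b), the leader takes a share of about $0.067\,(K_1/K_2)^2$ of all samples.

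## 6. Discussion and Conclusion

A leader who wants to hide, and whose samples are cheap, does almost optimally by taking over all of the sampling. Under the schedule (8) the follower pays nothing and is never threatened. Yet in the limit of costly follower samples his error is about $52\%$ larger than if he were left alone, and no schedule can make it larger.

A leader whose samples are expensive benefits from a different mechanism. Its samples are too rare to change the age much by themselves, but they set the pace of the follower's sampling. With constant probabilities, the formulas of Dokme et al. (2024) make the leader silent for every fixed ratio $K_1/K_2<4$ once $K_2$ is small. With general schedules, Corollary 11 shows that silence is strictly suboptimal for every fixed nonzero ratio once $K_2$ is small.

We have not determined the exact trade-off at intermediate budgets, and our equilibria are approximate in the sense of Definition 4. The results do not cover policies that depend on the states. They also require a leader who does not react to the follower. For example, a leader who restarts a clock of period $L<2\ell$ after *every* sample keeps the follower silent, because intervals ended by the follower cost him at least $\ell-\frac12$ units of age per slot. Such a leader can nearly double the age for large $\ell$. The constants $1.524\ldots$ and $\kappa$ measure what the timing of free information achieves without any such reaction.

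## References

Altman, E., El-Azouzi, R., Menasché, D.S., and Xu, Y. (2010). Forever young: Aging control for smartphones in hybrid networks. arXiv:1009.4733.

Diamond, D.W. (1985). Optimal release of information by firms. *Journal of Finance*, 40(4), 1071–1094.

Dokme, A., Velicheti, R.K., Bastopcu, M., and Başar, T. (2024). Remote estimation games with random walk processes: Stackelberg equilibrium. *IFAC-PapersOnLine*, 58(30), 320–325. arXiv:2412.00679.

Frank, F.C. and van der Merwe, J.H. (1949). One-dimensional dislocations. I. Static theory. *Proceedings of the Royal Society of London A*, 198, 205–216.

Gundogan, A.B. and Bastopcu, M. (2026). Strategic persuasion through information timeliness. arXiv:2607.15939.

Kaul, S., Yates, R., and Gruteser, M. (2012). Real-time status: How often should one update? In *IEEE INFOCOM*.

Matysková, L. and Montes, A. (2023). Bayesian persuasion with costly information acquisition. *Journal of Economic Theory*, 211, 105678.

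Modica, L. and Mortola, S. (1977). Un esempio di Γ-convergenza. *Bollettino dell'Unione Matematica Italiana B*, 14, 285–299.

Sun, Y., Polyanskiy, Y., and Uysal, E. (2020). Sampling of the Wiener process for remote estimation over a channel with random delay. *IEEE Transactions on Information Theory*, 66(2), 1118–1135.

Varas, F., Marinovic, I., and Skrzypacz, A. (2020). Random inspections and periodic reviews: Optimal dynamic monitoring. *Review of Economic Studies*, 87(6), 2893–2937.

Yates, R.D., Sun, Y., Brown, D.R., Kaul, S.K., Modiano, E., and Ulukus, S. (2021). Age of information: An introduction and survey. *IEEE Journal on Selected Areas in Communications*, 39(5), 1183–1210.

Yun, J., Joo, C., and Eryilmaz, A. (2018). Optimal real-time monitoring of an information source under communication costs. In *IEEE Conference on Decision and Control*.
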